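# Using Sums of Squares to Bound the Parallel Depth of Max-Cut and Positive SDP Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive semidefinite programs (SDPs), and the Max-Cut relaxation that motivated them, can be approximated within $1\pm\varepsilon$ in depth $\mathrm{polylog}(N)\cdot\mathrm{poly}(1/\varepsilon)$. We ask how small the power of $1/\varepsilon$ can be when the solver has unrestricted access to its $N$-bit input.

We prove that the Goemans–Williamson Max-Cut SDP is P-complete at accuracy $N^{-\delta}$, for every fixed $\delta>0$. We also derive explicit exponents from the assumption $\mathsf P\ne\mathsf{NC}$. Under it, for any fixed $\gamma>0$, no deterministic solver with work $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$ has depth $\widetilde O(\varepsilon^{-1/2+\gamma})$ for the Max-Cut SDP, or depth $\widetilde O(\varepsilon^{-1+\gamma})$ for packing SDPs. The same bounds hold for deterministic solvers of any polynomial work unless $\mathsf{PSPACE}=\mathsf{EXP}$. The exponent $1$ is the one recently achieved for packing LPs. We do not determine whether $1/2$ is tight for Max-Cut.

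The proof constructs a sum-of-squares refutation of a false claim about a circuit's output. Its coefficients sum to almost the depth of the circuit. Its length is almost linear in the circuit's size, up to a polynomial in the depth. A faster solver can therefore be applied repeatedly to its own computation.

## 1 Introduction

Width-independent solvers, from Luby and Nisan [17] to Allen-Zhu, Lee and Orecchia [2], have depth polylogarithmic in the size and the numerical range of their input. What remains in their depth is a power of $1/\varepsilon$, and lowering that power has been a main goal of the area. This paper gives limits on how far it can be lowered.

**The Two SDPs.** For PSD matrices $A_1,\dots,A_n$, and for a graph with nonnegative edge weights $w_{ij}$, consider

$$\text{Packing SDP:}\quad \max_{x\ge0}\Big\{\mathbb 1^Tx:\ \textstyle\sum_i x_iA_i\preceq I\Big\},\tag{1.1}$$

$$\text{Max-Cut SDP:}\quad \max_{\|v_i\|=1}\ \textstyle\sum_{ij\in E}w_{ij}\,\big(1-\langle v_i,v_j\rangle\big)/2 .\tag{1.2}$$

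We write $\mathsf{OPT}$ for the optimal value. The covering SDP dual to (1.1) has the same value, so our results apply to it too. Matrices are given by their nonzero entries.

**Solvers.** The *gap problem* at accuracy $\varepsilon$ has as input an instance and a number $\theta$, of $N$ bits in total. It asks to distinguish $\mathsf{OPT}\ge\theta$ from $\mathsf{OPT}\le(1-\varepsilon)\theta$. A *solver with exponent $\kappa$* is a logspace-uniform family of fan-in-two Boolean circuits, indexed by the integers $N$ and $1/\varepsilon$, that decides this problem in depth $\varepsilon^{-\kappa}\,\mathrm{polylog}(N/\varepsilon)$.

A solver has *nearly-linear work* if its size is $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$, and *polynomial work* if its size is $\mathrm{poly}(N/\varepsilon)$. By the usual simulation through sorting networks, these definitions cover PRAM algorithms with polylogarithmic word length.

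**History.** Klein and Lu [13] began the study of fast approximation for the Max-Cut SDP of Goemans and Williamson [7]. Jain and Yao [8] gave the first width-independent parallel solver for (1.1). The randomized solver of [2] has nearly-linear work on factored inputs and uses $\widetilde O(\varepsilon^{-3})$ iterations, which its authors note can be reduced to $\widetilde O(\varepsilon^{-2})$. For packing LPs, Diakonikolas and Kornowski [5] recently reached depth $\widetilde O(1/\varepsilon)$. For (1.2), Zhao's method [25] needs $\widetilde O(1/\varepsilon)$ iterations of dense linear algebra.

On the negative side, [5] proves a nearly matching bound for deterministic algorithms that access the constraints only through matrix–vector products. That bound is unconditional, but it does not cover algorithms that invert, square or exponentiate matrices. All of these operations have polylogarithmic depth.

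For explicit inputs, approximating a general LP is P-hard [18, 22], and so is solving a positive LP exactly [24]. Kalai, Raz and Regev [10] use no-signaling proofs and quasi-polynomial reductions to show hardness of approximation over a fixed polytope. Kyng, Wang and Zhang [14] bound the *work* of packing LP solvers, assuming that linear systems are hard. To our knowledge, no P-hardness result for (1.2) has been published.

| Problem | Paper | Work | Bound, up to logarithms |
|---|---|---|---|
| packing LP | [5] | nearly linear | depth $\varepsilon^{-1}$ |
| packing SDP | [2] | nearly linear | $\varepsilon^{-3}$ iterations of depth $\varepsilon^{-1}$ |
| Max-Cut SDP | [25] | polynomial | $\varepsilon^{-1}$ iterations |
| Max-Cut SDP | **this paper** | nearly linear | exponent $\ge1/2$ unless $\mathsf P=\mathsf{NC}$ |
| packing SDP | **this paper** | nearly linear | exponent $\ge1$ unless $\mathsf P=\mathsf{NC}$ |
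| both SDPs | **this paper** | polynomial | the same, unless $\mathsf{PSPACE}=\mathsf{EXP}$ |

Table 1: Known algorithms, and our lower bounds for deterministic solvers.

**This Paper.** We reduce the evaluation of a circuit of size $S$ and depth $D$, in logarithmic space, to a Max-Cut SDP at accuracy $1/(D^2\,\mathrm{polylog}\,S)$. We also reduce it to a packing SDP at accuracy $1/(D\,\mathrm{polylog}\,S)$. The first reduction makes the Max-Cut SDP P-complete at inverse-polynomial accuracy, even on unweighted multigraphs.

P-completeness alone only excludes depth $\mathrm{polylog}(N/\varepsilon)$. To obtain the exponents in Table 1, we make the reductions almost linear in $S$. A solver with a smaller exponent then shortens every circuit at little cost in size. Repeating this $O(\log\log S)$ times gives $\mathsf P=\mathsf{NC}$. For randomized solvers, the conclusion is that $\mathsf P$ lies in bounded-error randomized $\mathsf{NC}$. Theorem 3.2 collects these statements.

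**Our Techniques.** Suppose a circuit outputs $0$ and an SDP solution claims that it outputs $1$. We refute the claim by a sum-of-squares identity. If the absolute values of its coefficients sum to $W$, we get a gap $\Omega(1/W)$ for (1.1) and $\Omega(1/W^2)$ for (1.2).

THE OBSTACLE. A gate is wrong only if one of its two inputs is wrong. Using this fact layer by layer gives $W=2^{\Theta(D)}$. Kalai, Raz and Rothblum [11] avoid such doubling by encoding each layer and conditioning on many independent symbols being correct. Listing all these tuples of symbols gives a program of quasi-polynomial size.

THE NEW INGREDIENTS. We replace the conditioning by a *threshold polynomial* $\Psi$. It equals $1$ when no symbol in a sample is wrong, and it is negligible when a noticeable fraction are wrong. We build it from derandomized squaring [21] and expander walks [1]. The point is that its properties have short sum-of-squares proofs with small coefficients. Here semidefiniteness is used: the expansion of a graph is a single PSD inequality.

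To keep the size almost linear, each position of the code gets its own $\Psi$, computed from a small neighborhood. One sparse PSD inequality shows that all neighborhoods see nearly the same error rate.

Several other components are borrowed. Computing on polynomially encoded hypercube states is due to Spielman [23], and testing along small-bias directions to Ben-Sasson, Sudan, Vadhan and Wigderson [4]. Indexing vectors by characters is standard for the Lasserre hierarchy [15]. A similar quadratic loss in the number of steps appears in Kitaev and Watrous [12]. Lipton and Williams [16] use a different self-improvement of circuit evaluation.

**Conclusion.** Unless $\mathsf P=\mathsf{NC}$, no deterministic nearly-linear-work solver for positive SDPs can improve on the exponent now known for LPs. We prove no new upper bounds. In particular, the gap between the exponents $1/2$ and $1$ for Max-Cut remains. Our reductions need semidefinite constraints and give no bound for LPs.

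### 1.1 Roadmap

Section 2 constructs the threshold polynomial. Section 3 states the reduction and the main theorem. Section 4 builds the refutation, and Sections 5 and 6 turn it into the two SDPs. Section 7 derives the lower bounds. Appendix A covers the simulation and implementation details. Logarithms are in base two.

## 2 Some Inequalities with Cheap Certificates

Let $\mathbb F$ be a field whose size $q$ is a power of two. Fix a finite set of *wires*. We consider real functions of a vector $\xi$ that has one coordinate $\xi_w\in\mathbb F$ for each wire. Later, $\xi_w$ will be the error on wire $w$.

A *character* is a homomorphism from the additive group of such vectors to $\{\pm1\}$. The characters form a basis of the function space. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$ in this basis. An *average* is a convex combination of characters, so a product of averages is an average. Put

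$$e_w=\mathbf 1[\xi_w=0],\qquad b_w=1-e_w .$$

The function $e_w$ is the mean of the $q$ characters that depend only on $\xi_w$. Fix a set of *axioms*, each of the form $e_ue_vb_w$, $b_w$ or $e_w$.

**Definition 2.1.** A *certificate* for $f\le g$ is an identity

$$g-f=\sum_{a,b}K_{ab}\,\chi_a\chi_b+\sum_j c_j\,\chi'_j\,\pi_j ,$$

where $K\succeq0$, the $\chi_a,\chi'_j$ are characters (repetitions are allowed), the $\pi_j$ are axioms, and the $c_j$ have any sign. Its *weight* is $\sum|K_{ab}|+\sum|c_j|$. Its *size* is the number of nonzero terms. We write $\vdash f\le g$ when we have constructed such an identity.

**Fact 2.2.**

(a) Certificates can be added and scaled by positive numbers. From $\vdash f\ge0$ and $\vdash g\ge0$ we get $\vdash fg\ge0$. In this product, weights multiply up to a factor $2$, and sizes multiply up to a factor $O(q^3)$.

(b) If $M\succeq0$ and $\|f_r\|_1\le B$ for all $r$, then $\vdash\sum M_{rs}f_rf_s\ge0$ with weight at most $B^2\sum|M_{rs}|$. In particular, squares and $0/1$-valued functions are certified nonnegative.

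(c) If $f$ is an average, then $\vdash f\le1$ with weight at most $2$.

(d) If $e_ue_vb_w$ is an axiom, then $\vdash b_w\le b_u+b_v$ with weight $O(1)$.

*Proof.* For (a), use direct sums and tensor products of the matrices $K$. Every other term of a product is a multiple of an axiom, and each axiom has norm at most $2$ and at most $q^3$ terms. For (b), expand each $f_r$ in characters. For (c), use $1-\chi=(1-\chi)^2/2$. For (d), write

$$b_u+b_v-b_w=b_ub_v+(1-e_ue_v)e_w-e_ue_vb_w .$$

The first two terms on the right are $0/1$-valued. □

**Expanders.** Let $\Pi$ be the $L\times L$ matrix with all entries $1/L$. For every perfect square $L$ and every $\lambda\in(0,1/2]$, there is a regular multigraph on $L$ vertices whose normalized adjacency matrix $G$ satisfies $\|G-\Pi\|\le\lambda$. Its degree is a perfect square of size $\lambda^{-O(1)}$, and it is constructible in space $O(\log(L/\lambda))$. An even power of the Margulis–Gabber–Galil graph [6] has these properties. We call it a *$\lambda$-expander*.

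**Lemma 2.3** (Threshold Polynomial). *Let $w_1,\dots,w_L$ be wires, let $\beta=\frac1L\sum_r b_{w_r}$, and let $\tau\in(0,1/2]$. There is an average $\Psi$, and a number $\Lambda=q^{O(1)}\log(1/\tau)\ge1$ depending only on $q$ and $\tau$, such that*

*(a) $\vdash 0\le\Psi\le1$,*

*(b) $\vdash 1-\Psi\le\Lambda\beta$,*

*(c) $\vdash \Psi\beta\le\frac1{2q}\Psi+\tau$.*

*The certificates have weight $\mathrm{poly}(q,\log(1/\tau))$ and size $(L/\tau)^{O(1)}\,2^{O(\log^2q)}$.*

The power $(1-\beta)^{\Theta(q\log(1/\tau))}$ satisfies such inequalities, but it has far too many terms. It is also essential that the weight is only polylogarithmic in $1/\tau$, because we will take $\tau\ll1/D$.

*Proof.* Every inequality between functions below is certified by Fact 2.2. For a list $(f_r)$ of functions, write $\langle f\rangle$ for its mean over $r$, and put $\operatorname{Var}f=\langle f^2\rangle-\langle f\rangle^2$. Since $I-\Pi\succeq0$, we have $\operatorname{Var}f\ge0$.

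Let $\rho=31/32$. Let $J$ and $k$ be the least integers with $(4/5)^J\le1/(4q)$ and $48\rho^k\le\tau$. Put $\lambda=1/(4J)$.

**Step I: Squaring.** Let $\mathcal L_0$ list, for each $w_r$, the $q$ characters that depend only on $\xi_{w_r}$. Repeat this list $Lq$ times so that its length is a square. Given $\mathcal L_i=(g_r)$, place a $\lambda$-expander $G$ on its positions. Let $\mathcal L_{i+1}$ list the products $g_rg_s$ over all directed edges $(r,s)$.

For the list $\mathcal L_i$, put $c_r=(1-g_r)/2\in\{0,1\}$ and $\beta_i=\langle c\rangle$. Then $\beta_0=\beta/2$ and $0\le\beta_i\le1$. Also $V_i:=\operatorname{Var}c=\beta_i(1-\beta_i)$. Since $(1-g_rg_s)/2=c_r+c_s-2c_rc_s$, we have

$$\beta_{i+1}=2\beta_i-2\langle c\cdot Gc\rangle=2V_i-2\langle c\cdot(G-\Pi)c\rangle .$$

The first equality gives $\beta_{i+1}\le2\beta_i$. The second, together with $\lambda(I-\Pi)\pm(G-\Pi)\succeq0$, gives

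$$2(1-\lambda)V_i\le\beta_{i+1}\le2(1+\lambda)V_i.\tag{2.1}$$

Since $1/4-V_i$ is a square and $\beta_0\le1/2$, we get $\beta_i\le(1+\lambda)/2$ for all $i$. Multiplying by $\beta_i$ yields $V_i\ge(1-\lambda)\beta_i/2$. Hence $\beta_{i+1}\ge(1-2\lambda)\beta_i$. As $(1-2\lambda)^J\ge1/2$, we conclude that

$$\beta_i\le2\beta_J\quad(0\le i\le J),\qquad\beta_J\le2^J\beta.\tag{2.2}$$

**Step II: Walking.** Now let $c_r$ refer to $\mathcal L_J$, and let $G$ be a $\frac12$-expander on its positions. Define

$$f_0(r)=1,\qquad f_{j+1}(r)=(1-c_r)\,(Gf_j)(r),\qquad N_j=\langle f_j^2\rangle .$$

Let $\Psi$ be the convex combination of $N_0,\dots,N_{k-1}$ with coefficients proportional to $\rho^{k-1-j}$. Each $f_j(r)$ is an average. So $\Psi$ is both an average and a nonnegative combination of squares, which proves (a).

Fix $j$, and write $u=Gf_j$ and $\bar u=\langle u\rangle=\langle f_j\rangle$. Since $u_r\le1$, we have $1-f_{j+1}(r)\le(1-u_r)+c_r$. By induction, $1-\langle f_j\rangle\le j\beta_J$. Since $1-f^2\le2(1-f)$, it follows that $1-\Psi\le2k\beta_J$. By (2.2), this proves (b) with $\Lambda=2^{J+1}k$.

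Next, $2(u_r-\bar u/2)^2\ge0$ rearranges to $u_r^2\ge\frac12\bar u^2-(u_r-\bar u)^2$. Also $\operatorname{Var}u\le\frac14\operatorname{Var}f_j$, because $I-\Pi-4(G-\Pi)^2\succeq0$. Therefore

$$\begin{aligned}N_j-N_{j+1}&=\operatorname{Var}f_j-\operatorname{Var}u+\langle cu^2\rangle\\&\ge\operatorname{Var}f_j-2\operatorname{Var}u+\tfrac12\beta_J\bar u^2\\&\ge\tfrac12\operatorname{Var}f_j+\tfrac12\beta_J\bar u^2\ \ge\ \tfrac12\beta_JN_j .\end{aligned}$$

Equivalently, $\frac12(\beta_J-\frac1{16})N_j\le\rho N_j-N_{j+1}$. Multiply by $\rho^{k-1-j}$ and sum over $j<k$. The right side telescopes to $\rho^k-N_k\le\rho^k$, and the multipliers sum to at least $1$. With $\eta=2\rho^k$, we obtain

$$\Psi\beta_J\le\Psi/16+\eta.\tag{2.3}$$

**Step III: Descending.** We carry (2.3) from level $J$ down to level $0$, keeping the multiplier $\Psi$ fixed. By (2.2) and (2.3),

$$\Psi\beta_i^2\le2\beta_i\Psi\beta_J\le\Psi\beta_i/8+2\eta .$$

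By (2.1) and $\lambda\le1/4$,

$$\Psi\beta_{i+1}\ge\tfrac32\Psi(\beta_i-\beta_i^2)\ge\tfrac54\Psi\beta_i-3\eta .$$

Chaining these inequalities gives $\Psi\beta_0\le(4/5)^J\Psi+12\eta$. Since $\beta=2\beta_0$, this proves (c).

**Weight and Size.** The lists have length at most $(Lq)^2J^{O(J)}$. Each $f_j(r)$ has $2^{O(k)}$ terms. Every matrix used in Fact 2.2(b) has absolute entry sum $O(1)$ after dividing by the list length, and it is applied to functions of norm $O(1)$.

The inductions over $i$ and $j$ use only linear combinations, with total coefficient $\mathrm{poly}(2^J,k)$. Products of certificates are never iterated along these inductions, so they are nested only to constant depth. The bounds follow from $J=O(\log q)$ and $k=O(\log(1/\tau))$. □

## 3 Our Reduction

A *circuit instance* is a fan-in-two Boolean circuit whose inputs are fixed to constants. Computing its value is P-complete.

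> **Theorem 3.1** (Reduction). *There is an absolute integer constant $c$ with the following property. Let $C$ be a circuit instance of size at most $S$ and depth at most $D$, where $4\le D\le S$. Let $h\ge\log S$ be a power of two, and put*
> $$W=Dh^c,\qquad \log Z=\Big(1+\frac{c\log\log S}{\log h}\Big)\log S+c\,(\log D+\log^2h).$$
> *One can construct a Max-Cut SDP with $\varepsilon=1/(1000W^2)$ and a packing SDP with $\varepsilon=1/(5W)$, each with a threshold $\theta$, such that*
> - *if $C$ has value $1$, then $\mathsf{OPT}=\theta$;*
> - *if $C$ has value $0$, then $\mathsf{OPT}\le(1-\varepsilon)\theta$.*
>
> *Each construction can be carried out in space $O(\log Z)$. It can also be carried out by logspace-uniform circuits of size at most $Z$ and depth $\mathrm{polylog}\,Z$.*

For $h=\Theta(\log S)$ the size $Z$ is polynomial in $S$. For $\log h=(\log\log S)^2$ it is $S^{1+o(1)}\mathrm{poly}(D)$. Our main theorem follows from this tradeoff.

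> **Theorem 3.2** (Lower Bounds).
>
> *(a) For every fixed $\delta>0$, the gap problem for the Max-Cut SDP at accuracy $N^{-\delta}$ is P-complete under logspace reductions, even for unweighted multigraphs.*
>
> *Now suppose that the Max-Cut SDP has a solver with exponent less than $1/2$, or that the packing SDP has a solver with exponent less than $1$.*
>
> *(b) If the solver has nearly-linear work, then $\mathsf P=\mathsf{NC}$. If such a solver is allowed randomness and bounded error, then $\mathsf P$ is contained in bounded-error randomized $\mathsf{NC}$.*
>
> *(c) If the solver is deterministic and has polynomial work, then $\mathsf P\subseteq\mathsf{DSPACE}(\log^{O(1)}n)$ and $\mathsf{PSPACE}=\mathsf{EXP}$.*

## 4 The Refutation

**Step I: Encoding the Circuit.** A *cube program* acts on one-bit cells indexed by $\{0,1\}^s$. Each step names one dimension. In that step, every cell is replaced by a function of its own bit and the bit of its neighbor in that dimension. The function may depend on the cell and on the step.

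**Proposition 4.1.** *There is a cube program with $S\,\mathrm{polylog}\,S$ cells and $D\,\mathrm{polylog}\,S$ steps that starts from all zeros and ends with the value of $C$ in every cell. Its first step writes the description of $C$. The other steps depend only on $S$ and $D$, and are constructible in space $O(\log S)$.*

This is a standard simulation, recalled in Appendix A.1.

Let $m=\lceil s/\log h\rceil$, and let $q$ be the least power of two with $q\ge4hm$. Fix $H\subset\mathbb F$ of size $h$. After adding dimensions that merely replicate the program, identify the cells with $H^m$. Put $\Omega=\mathbb F^m$. Then $q=h^{O(1)}$, and

$$\log|\Omega|\le m\log h+m\log(8m)\le\Big(1+O\Big(\frac{\log\log S}{\log h}\Big)\Big)\log S+O(\log h).\tag{4.1}$$

Encode a state of the program by its interpolating polynomial $X:\Omega\to\mathbb F$ of individual degree less than $h$. Let $(L_a)_{a\in H}$ be the Lagrange basis on $H$. Write $z[i\leftarrow a]$ for the point $z$ with its $i$-th coordinate replaced by $a$.

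A dimension of the cube acts on one coordinate $i$ by a permutation $\sigma$ of $H$. The array of neighbors is therefore encoded by

$$X'(z)=\sum_{a\in H}L_a(z_i)\,X(z[i\leftarrow\sigma(a)]).$$

Write each cell's function as a multilinear polynomial in two bits, and interpolate its four coefficients by $C_0,\dots,C_3$. The table

$$C_0+C_1X+C_2X'+C_3XX'$$

agrees with the next state on $H^m$ and has individual degree less than $3h$. Then, for $i=1,\dots,m$, replace the current table $P$ by $\sum_aL_a(z_i)P(z[i\leftarrow a])$. These $m$ steps restore individual degree less than $h$ and preserve the values on $H^m$.

Altogether we obtain tables $P_0,\dots,P_T$ with $T\le Dh^{O(1)}$. They have three properties.

- $P_0\equiv0$, and $P_T$ is identically the value of $C$.
- For a coordinate direction $d_t$, the value $P_{t+1}(z)$ is computed by a known formula from the values of $P_t$ on the line $z+\mathbb Fd_t$. Its gates are maps $\mathbb F^2\to\mathbb F$, and it uses each point of the line at most twice.
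- $P_t(z)=\sum_{a\ne0}P_t(z+ay)$ for all $z,y\in\Omega$.

The last property holds because $P_t$ has total degree at most $3hm\le q-2$. Such a polynomial sums to zero along every line, and the characteristic is two.

**Step II: Rules and Axioms.** Choose $\tau=(Tq)^{-O(1)}$, a negative power of two, so that

$$120\,T\Lambda q^3\tau\le1.\tag{4.2}$$

This is possible because $\Lambda$ grows only logarithmically in $1/\tau$.

By [3], there is an explicit multiset $Y_0\subset\Omega$ of size $O((\log|\Omega|/\tau)^2)$ on which every nontrivial character of $\Omega$ has mean at most $\tau$ in absolute value. Let $Y$ be the multiset $\{ay:a\in\mathbb F\setminus\{0\},\,y\in Y_0\}$. It has the same property, since multiplication by $a\neq0$ is an automorphism of $\Omega$.

Create a wire $(t,z)$ for each table entry. An assignment $x$ gives every wire a value in $\mathbb F$. We impose the following *rules*.

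1. For each $t<T$ and $z$, the formula from Step I computes $x_{t+1,z}$.
2. For each $t$, $z$ and $y\in Y_0$, a formula of additions computes $x_{t,z}=\sum_{a\ne0}x_{t,z+ay}$.
3. $x_{0,z}=0$ for all $z$.
4. $x_{T,z}=1$ for all $z$.

Each formula has its own internal wires, and each of its gates is one rule $x_w=g(x_u,x_v)$. The axiom attached to this gate is $e_ue_vb_w$. The axioms attached to rules 3 and 4 are $b_{0,z}$ and $e_{T,z}$.

Let $x^*$ be the true assignment. It satisfies rules 1–3, and it satisfies rule 4 exactly when $C$ has value $1$. If $C$ has value $0$, then for every assignment $x$,

$$\text{an axiom is nonzero at }\xi=x-x^*\ \Longrightarrow\ x\text{ violates its rule}.\tag{4.3}$$

Write $b_t(z)=b_{t,z}$ and $\beta_t(z)=\mathbf E_{y\in Y}\,b_t(z+y)$. Summing Fact 2.2(d) over the gates of each formula gives certificates of weight $O(q)$ for

$$b_{t+1}(z)\le2\sum_{a\in\mathbb F}b_t(z+ad_t),\qquad b_t(z)\le q\,\beta_t(z).\tag{4.4}$$

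**Step III: Removing the Errors.** Let $\Psi_t(z)$ be the polynomial of Lemma 2.3 for the wires $(t,z+y)$, $y\in Y$. It is built to detect an error rate of about $1/q$. The next lemma shows that it detects even one wrong symbol, on average over $z$. Below, $z$ is uniform in $\Omega$.

**Lemma 4.2.** *For all $t$ and all $u\in\Omega$,*

$$\vdash\ \mathbf E_z\big[b_t(z+u)\Psi_t(z)\big]\le20q^2\tau .$$

*The weight is $h^{O(1)}$, and the size is $|\Omega|\,D^{O(1)}2^{O(\log^2h)}$.*

*Proof.* We omit $t$. Put $B=b(z+u)$, $\Psi=\Psi(z)$ and $\Delta(z)=\beta(z+u)-\beta(z)$. Multiply the second inequality of (4.4), taken at $z+u$, by $B\Psi$. Since $B^2=B$,

$$\vdash\ B\Psi\le qB\Psi\beta(z)+qB\Psi\Delta(z).$$

By Lemma 2.3(c), the first term on the right is at most $\frac12B\Psi+q\tau$. For the second term, use $B\Psi(q\Delta-\frac12)^2\ge0$ and $1-B\Psi=(1-B)+B(1-\Psi)\ge0$. They bound it by $\frac14B\Psi+q^2\Delta^2$. Hence

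$$\vdash\ B\Psi\le4q\tau+4q^2\Delta(z)^2.\tag{4.5}$$

We have $\Delta=\Gamma b$, where $\Gamma$ is the symmetric convolution operator

$$(\Gamma f)(z)=\mathbf E_{y\in Y}\big[f(z+u+y)-f(z+y)\big].$$

It annihilates constants. Its eigenvalue on every other character of $\Omega$ has absolute value at most $2\tau$. Thus $4\tau^2I-\Gamma^2\succeq0$. Each row of this matrix has $O(|Y|^2)$ nonzero entries and absolute sum at most $5$. By Fact 2.2(b), with weight $O(1)$,

$$\vdash\ \mathbf E_z\,\Delta(z)^2\le4\tau^2\,\mathbf E_z\,b(z)^2\le4\tau^2 .$$

Averaging (4.5) over $z$ proves the inequality. The weight and size follow from Lemma 2.3, since $|Y|/\tau\le(Dh)^{O(1)}$ and $\log D\le h$. □

**Putting All Together.**

**Lemma 4.3.** *There is a certificate for $-1\ge0$ of weight $Dh^{O(1)}$ and size $|\Omega|\,D^{O(1)}2^{O(\log^2h)}$.*

*Proof.* Use, in order, $\Psi_{t+1}(1-\Psi_t)\ge0$, Lemma 2.3(b), the first inequality of (4.4), and Lemma 4.2:

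$$\begin{aligned}\mathbf E_z[\Psi_t(z)-\Psi_{t+1}(z)]&\le\mathbf E_z[\Psi_t(z)(1-\Psi_{t+1}(z))]\\&\le\Lambda\,\mathbf E_z[\Psi_t(z)\beta_{t+1}(z)]\\&\le2\Lambda\,\mathbf E_{y\in Y}\sum_{a\in\mathbb F}\mathbf E_z[\Psi_t(z)\,b_t(z+y+ad_t)]\\&\le40\Lambda q^3\tau .\end{aligned}$$

The axioms $b_{0,z}$ and Lemma 2.3(b) give $1-\mathbf E_z\Psi_0(z)\le0$. The axioms $e_{T,z}$ and Lemma 4.2 with $u=0$ give $\mathbf E_z\Psi_T(z)\le20q^2\tau$.

Each of these $T+2$ certificates has weight $h^{O(1)}$. By (4.2), their sum certifies $1\le60T\Lambda q^3\tau\le1/2$. Multiply this by $2$. □

The certificate is written in terms of the errors $\xi$, and the reduction does not know $x^*$. However, translating by $x^*$ changes only signs. This gives the statement that both SDP constructions use.

**Corollary 4.4.** *Without evaluating $C$, one can construct a matrix $K\succeq0$, characters $\chi_a$, numbers $c_j>0$, and functions $\psi_j$ with $\|\psi_j\|_1\le1$, such that $\sum|K_{ab}|+\sum c_j\le W$ and the following hold.*

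*(a) If $C$ has value $1$, then $\psi_j(x^*)=0$ for all $j$.*

*(b) If $C$ has value $0$, there are signs $s_a,s'_j\in\{\pm1\}$ such that, as functions of $x$,*

$$-1=\sum_{a,b}K_{ab}\,s_as_b\,\chi_a\chi_b+\sum_js'_jc_j\psi_j .\tag{4.6}$$

*The number of terms is as in Lemma 4.3, and each $\psi_j$ involves at most $q^3$ characters.*

*Proof.* Keep $K$ and the $\chi_a$ from Lemma 4.3. For a rule $R$, let $\varphi_R(x)$ be the indicator that $x$ violates $R$. It depends on at most three wires, so $\|\varphi_R\|_1\le q^3$.

Expand each axiom term of the certificate in characters. For each resulting nonzero term $c\chi$ belonging to rule $R$, output $\psi_j=\chi\varphi_R/q^3$ and $c_j=q^3|c|$. The weight grows by a factor of at most $2q^3$, so it is at most $W$ once the constant in Theorem 3.1 is large enough.

If $C$ has value $1$, then $x^*$ violates no rule, which proves (a). Otherwise substitute $\xi=x-x^*$ in the certificate. Each character satisfies $\chi(\xi)=\chi(x^*)\chi(x)$. By (4.3), each axiom satisfies $\pi(\xi)=\pi(\xi)\varphi_R(x)$. These two substitutions give (4.6). □

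Let $\mathcal C$ be the set consisting of the trivial character $\mathbf 1$, all $\chi_a$, all $\chi_a\chi_b$ with $K_{ab}\ne0$, and all characters in the $\psi_j$. Equal characters count as one element. Write $\psi_j=\sum_\chi\hat\psi_j(\chi)\chi$.

## 5 Gap Analysis for the Max-Cut SDP

**Step I: Linear Equations among Unit Vectors.** Introduce a unit vector $v_\chi$ for each $\chi\in\mathcal C$. For each ordered pair with $K_{ab}\ne0$, introduce two more unit vectors $v_{ab}^\pm$, and put

$$p^\pm_{ab}=\tfrac12\big(v_{\mathbf 1}-v_{\chi_a\chi_b}\pm(v_{\chi_a}+v_{\chi_b})\big).$$

Consider the following linear forms $\ell$, with weights $\omega_\ell$:

- the forms $\frac13(p^\pm_{ab}-v_{ab}^\pm)$, each with weight $9|K_{ab}|$;
- the forms $\sum_\chi\hat\psi_j(\chi)v_\chi$, with weight $c_j$.

The coefficients of each form have absolute sum at most $1$, and the total weight is at most $18W$. Let $Q=\sum_\ell\omega_\ell\,\ell\ell^T$. Its entries have absolute sum at most $18W$. Define

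$$\mu=\min_{\text{unit vectors}}\ \sum_{i,j}Q_{ij}\langle v_i,v_j\rangle=\min_{\text{unit vectors}}\ \sum_\ell\omega_\ell\|\ell(v)\|^2 .$$

**Lemma 5.1.** *If $C$ has value $1$, then $\mu=0$, and this is attained in dimension one. Otherwise $\mu\ge1/(18W)$.*

*Proof.* In the first case set $v_\chi=\chi(x^*)$. For any signs $\alpha,\alpha'$, both numbers $\frac12(1-\alpha\alpha'\pm(\alpha+\alpha'))$ are signs. So we may set $v^\pm_{ab}=p^\pm_{ab}$, and then all the forms vanish.

In the second case, take any unit vectors. The parallelogram law gives

$$\|p^+_{ab}\|^2+\|p^-_{ab}\|^2-2=\langle v_{\chi_a},v_{\chi_b}\rangle-\langle v_{\mathbf 1},v_{\chi_a\chi_b}\rangle .$$

Since $\|p_{ab}^\pm\|\le2$ and $v^\pm_{ab}$ is a unit vector, the absolute value of this quantity is at most $3\sum_\pm\|p^\pm_{ab}-v^\pm_{ab}\|$.

Characters are linearly independent, so $\chi\mapsto\langle v_{\mathbf 1},v_\chi\rangle$ extends to a linear functional on the span of $\mathcal C$. Applying it to (4.6) gives

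$$-1\ \ge\ \sum_{a,b}K_{ab}\langle s_av_{\chi_a},s_bv_{\chi_b}\rangle-\sum_\ell\omega_\ell\|\ell(v)\| .$$

The first sum is nonnegative because $K\succeq0$. Thus $\sum_\ell\omega_\ell\|\ell(v)\|\ge1$. By Cauchy–Schwarz, $\sum_\ell\omega_\ell\|\ell(v)\|^2\ge1/(18W)$. □

**Step II: The Graph.** Put $r_i=\sum_{j\ne i}|Q_{ij}|$ and $r=\sum_ir_i$. For each index $i$, create vertices $i^+$ and $i^-$, joined by an edge of weight $r_i$. For each unordered pair $i\ne j$, add two edges of weight $|Q_{ij}|$:

- $i^+j^+$ and $i^-j^-$, if $Q_{ij}>0$;
- $i^+j^-$ and $i^-j^+$, if $Q_{ij}<0$.

The total edge weight is $2r$. Put $\theta=(3r+\operatorname{Tr}Q)/2$.

**Lemma 5.2.** *The Max-Cut SDP of this graph has value $\theta-\mu/2$.*

*Proof.* Given unit vectors on the vertices, put $u_i=(v_{i^+}-v_{i^-})/2$ and $n_i=(v_{i^+}+v_{i^-})/2$. The objective is $r-\mathcal E/2$, where

$$\mathcal E=\sum_{i\ne j}\big(Q_{ij}\langle u_i,u_j\rangle+|Q_{ij}|\langle n_i,n_j\rangle\big)+\sum_ir_i\big(2\|n_i\|^2-1\big).$$

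Since $\sum_{i\ne j}|Q_{ij}|\langle n_i,n_j\rangle\ge-\sum_ir_i\|n_i\|^2$, we have

$$\mathcal E\ge\sum_{i\ne j}Q_{ij}\langle u_i,u_j\rangle-r .$$

Each $u_i$ has norm at most $1$. Extend it to a unit vector using a new coordinate of its own, which preserves $\langle u_i,u_j\rangle$ for $i\ne j$. It follows that $\mathcal E\ge\mu-\operatorname{Tr}Q-r$. Equality holds for $v_{i^\pm}=\pm v_i$, where $(v_i)$ attains $\mu$. □

If $C$ has value $1$, then $\mathsf{OPT}=\theta$, and an actual cut attains this value. Otherwise, since $\theta\le27W$,

$$\mathsf{OPT}\le\theta-\frac1{36W}\le\Big(1-\frac1{1000W^2}\Big)\theta .$$

## 6 Gap Analysis for the Packing SDP

For each $\chi\in\mathcal C$, introduce variables $x^+_\chi,x^-_\chi\ge0$, with $x_{\mathbf 1}^-$ fixed to $0$. Write

$$m_\chi=x_\chi^+-x_\chi^-,\qquad\sigma_\chi=1-x_\chi^+-x_\chi^- .$$

Discard the zero rows of $K$ and any zero $\psi_j$. Put $r_a=\sum_b|K_{ab}|$, and let $R_a\in[r_a,4r_a)$ be an integer power of $4$. With $\mathbf e_a$ the standard basis, let $g^\pm_{ab}=\mathbf e_a\mp\operatorname{sgn}(K_{ab})\mathbf e_b$. We impose the packing constraints

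$$x^+_\chi+x^-_\chi\le1\qquad\text{for all }\chi,\tag{6.1}$$

$$\sum_\chi|\hat\psi_j(\chi)|\;x_\chi^{\pm\operatorname{sgn}\hat\psi_j(\chi)}\le\tfrac12\|\psi_j\|_1\qquad\text{for all }j\text{ and both signs},\tag{6.2}$$

$$\sum_{a<b}|K_{ab}|\sum_\pm x^\pm_{\chi_a\chi_b}\,g_{ab}^\pm(g^\pm_{ab})^T+x_{\mathbf 1}^+\operatorname{Diag}(R_a-r_a)\ \preceq\ \operatorname{Diag}(R_a).\tag{6.3}$$

Constraint (6.1) says $\sigma_\chi\ge0$. Substituting $x^\pm_\chi=(1-\sigma_\chi\pm m_\chi)/2$ turns the other two into

$$\Big|\sum_\chi\hat\psi_j(\chi)m_\chi\Big|\le\sum_\chi|\hat\psi_j(\chi)|\,\sigma_\chi,\tag{6.4}$$

$$\big(K_{ab}\,m_{\chi_a\chi_b}\big)_{a,b}+\operatorname{Diag}\Big(\sum_b|K_{ab}|\sigma_{\chi_a\chi_b}+(R_a-r_a)\sigma_{\mathbf 1}\Big)\succeq0.\tag{6.5}$$

On the diagonal of (6.5) we used $m_{\mathbf 1}+\sigma_{\mathbf 1}=1$. Define

$$w_\chi=\sum_{(a,b):\,\chi_a\chi_b=\chi}|K_{ab}|+\sum_jc_j|\hat\psi_j(\chi)|+(3W+1)\cdot\mathbf 1[\chi=\mathbf 1],$$

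and put $\theta=\sum_\chi w_\chi\le5W$. The objective is

$$\sum_\chi w_\chi(x_\chi^++x^-_\chi)=\theta-\sum_\chi w_\chi\sigma_\chi .$$

**Lemma 6.1.** *If $C$ has value $1$, then $\mathsf{OPT}=\theta$. Otherwise $\mathsf{OPT}\le\theta-1$.*

*Proof.* In the first case take $\sigma_\chi=0$ and $m_\chi=\chi(x^*)$. Then (6.4) holds because $\psi_j(x^*)=0$. The matrix in (6.5) is $K$ conjugated by a diagonal sign matrix, so it is PSD.

In the second case take any feasible point, and apply the functional $\chi\mapsto m_\chi$ to (4.6). Bound the first sum by evaluating the quadratic form (6.5) at the vector $(s_a)$. Bound the second sum by (6.4). Since $\sum_a(R_a-r_a)\le3W$, we get

$$-(1-\sigma_{\mathbf 1})\ge-\sum_{a,b}|K_{ab}|\sigma_{\chi_a\chi_b}-3W\sigma_{\mathbf 1}-\sum_jc_j\sum_\chi|\hat\psi_j(\chi)|\sigma_\chi .$$

This is the inequality $\sum_\chi w_\chi\sigma_\chi\ge1$. □

To reach the form (1.1), treat the normalized scalar constraints as $1\times1$ blocks, and conjugate (6.3) by the rational matrix $\operatorname{Diag}(R_a^{-1/2})$. Then delete the variables with $w_\chi=0$ and rescale the others. Each $A_i$ comes as an explicit nonnegative combination of rank-one matrices, each supported on at most two coordinates.

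Sections 5 and 6 establish the gaps in Theorem 3.1. Appendix A.2 verifies its resource bounds.

## 7 Applying a Solver to Itself

*Proof of Theorem 3.2(a).* Membership in $\mathsf P$ follows from polynomial-time SDP approximation, as in [7]. For hardness, apply Theorem 3.1 with $D=S$ and $h=\Theta(\log S)$. Both $Z$ and $1/\varepsilon$ are polynomial in $S$.

Scale the weights so that $\theta=2|E|/\varepsilon$, and round them up to integers. This raises $\mathsf{OPT}$ by at most $|E|=\varepsilon\theta/2$, so half of the gap survives. The total weight is $O(\theta)$, so we can replace the weights by parallel edges. Finally, take polynomially many disjoint copies, until $N^{-\delta}\le\varepsilon/2$. □

For parts (b) and (c), let $U$ be the circuit that runs the reduction and then the assumed solver. Fixing the inputs of $U$ to the description of $C$ gives a new circuit instance $C'$ with the same value. By uniformity, $C'$ can be written down in space logarithmic in its size, without evaluating anything.

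The assumption on the exponent gives a constant $\gamma\in(0,1)$ such that $C'$ has depth $W^{1-\gamma}\,\mathrm{polylog}\,Z$. Since $\log Z=O(h)$, there is a constant $a\ge1$ for which this depth is at most

$$D'=D^{1-\gamma}h^a.\tag{7.1}$$

*Proof of Theorem 3.2(b).* The solver has nearly-linear work. So, after enlarging $a$, the size $S'$ of $C'$ satisfies

$$\log S'\le\Big(1+\frac{a\log\log S}{\log h}\Big)\log S+a\,(\log D+\log^2h).\tag{7.2}$$

Start from any circuit instance $C_0$ of large size $S_0$, with $D_0=S_0$. Put $\nu=\log S_0$ and $\ell=\lceil2\log\nu\rceil$. As long as $\log D_i\ge4a\ell/\gamma$, let $C_{i+1}=C_i'$, using the parameter

$$\log h_i=\min\Big\{\ell^2,\ \Big\lfloor\frac{\gamma\log D_i}{2a}\Big\rfloor\Big\}\ \ge\ \ell .$$

Suppose inductively that $\log S_i\le\nu^2$ in all rounds so far. Then $h_i\ge\log S_i$, so Theorem 3.1 applies, and $\log\log S_i\le\ell$. By (7.1),

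$$\log D_{i+1}\le(1-\gamma/2)\log D_i .$$

Hence there are $O(\ell)$ rounds, and $\sum_i\log D_i=O(\nu)$. Read backwards, the numbers $\log D_i$ grow geometrically from a value of at least $4a\ell/\gamma$. Therefore

$$\sum_i\frac{\log\log S_i}{\log h_i}\le\sum_i\Big(\frac1\ell+\frac{4a\ell}{\gamma\log D_i}\Big)=O(1),$$

$$\sum_i(\log D_i+\log^2h_i)=O(\nu+\ell^5)=O(\nu).$$

Unrolling (7.2) now gives $\log S_{i+1}=O(\nu)$, with a constant independent of $i$. This closes the induction for large $\nu$.

Thus all the instances have size $\mathrm{poly}(S_0)$, and the last has depth $2^{O(\ell)}=\mathrm{polylog}\,S_0$. It is produced by $O(\log\log S_0)$ logspace maps, each of which is in $\mathsf{NC}^2$. It can then be evaluated in $\mathsf{NC}$. So circuit evaluation is in $\mathsf{NC}$, and $\mathsf P=\mathsf{NC}$.

For a randomized solver, let $U$ take the majority of $O(\log S)$ runs, and fix fresh random coins as constants in $C'$. Bounds (7.1) and (7.2) still hold. Each round changes the value with probability at most $1/S_0$, and a union bound over the rounds finishes the proof. □

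*Proof of Theorem 3.2(c).* Use $h_i=\Theta(\log S_i)$ in every round. After enlarging $a$,

$$\log S_{i+1}\le a\log S_i,\qquad D_{i+1}\le D_i^{1-\gamma}(\log S_i)^a .$$

Run $p=\lceil(\log\nu)/\gamma\rceil$ rounds, where again $\nu=\log S_0$. Then $(1-\gamma)^p\le1/\nu$, so

$$\log S_p\le a^p\nu=\nu^{O(1)},\qquad D_p\le2\,(a^p\nu)^{a/\gamma}=\nu^{O(1)}.$$

Any bit of the description of $C_p$ can be recomputed in space $O(\sum_i\log S_i)$. Depth-first evaluation of $C_p$ needs additional space $O(D_p\log S_p)$. Hence $\mathsf P\subseteq\mathsf{DSPACE}(\log^{O(1)}n)$. Padding inputs to exponential length gives $\mathsf{EXP}\subseteq\mathsf{PSPACE}$. □

# Appendix

## A Missing Details for Sections 3 and 4

### A.1 The Cube Program

*Proof of Proposition 4.1.* Give each gate of $C$ a processor that stores its type, the addresses of its inputs, and a current value. In one round, every processor reads the values at these addresses and updates its own. After $D$ rounds all values are correct. In one more round, every processor reads the output gate.

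On a hypercube with $O(S)$ processors, a round of concurrent reads takes $O(\log^2S)$ steps, by bitonic sorting and prefix operations [19, 20]. Each step communicates along one dimension. The sequence of dimensions does not depend on the data, and each processor needs $O(\log S)$ bits.

A processor's action in one step is a uniform circuit of size $\mathrm{polylog}\,S$. Replace the processor by a subcube of $\mathrm{polylog}\,S$ one-bit cells, half of them reserved for moving bits. Execute its circuit one gate at a time. Begin by writing the description of $C$, and end by copying the output throughout each subcube. □

### A.2 Computing the Reduction

We complete the proof of Theorem 3.1. The refutation and both SDPs have $|\Omega|\,D^{O(1)}2^{O(\log^2h)}$ terms. By (4.1), this is at most $Z$, with room for any fixed polylogarithmic factor, once $c$ is large enough.

**Space.** The field, the set $Y_0$ and the expanders are constructible in space $O(\log Z)$. The certificate is a linear combination of products of constantly many explicit certificates. A term is therefore named by constantly many table indices, points of $\Omega$, list positions and expander walks. This takes $O(\log Z)$ bits.

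The character of a term is a product of $h^{O(1)}$ single-wire characters. They can be enumerated by following the walk and the $J$ levels of squaring. Two characters are compared by adding their coefficients in $\mathbb F$, one wire at a time. This also takes space $O(\log Z)$.

Before the final rescaling in Section 6, all numbers have a common denominator of $O(\log Z)$ bits. It is a product of bounded powers of $|\Omega|$, $|Y|$, $q$, $1/\tau$, the list lengths, the normalizer of $\Psi$, and integers of size $2^{O(k)}J^{O(J)}$. All remaining operations are sums, products, quotients and comparisons of such numbers. Interpolation over $H^m$ is a sum of products in $\mathbb F$, which needs only $O(\log Z)$ space.

**Circuits.** The wires and the certificate of Lemma 4.3 depend only on $S$, $D$ and $h$. So does the identification of equal characters, provided we list all the at most $q^3$ possible characters of each $\psi_j$, allowing zero coefficients. The uniformity machine hardwires all of this.

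The input $C$ enters only through the coefficient table $C_0$ of the first step. The circuit computes this table by interpolating along one axis at a time, in size $|\Omega|h^{O(1)}$. From it the circuit obtains the functions $\varphi_R$. It then performs the arithmetic of Section 5 or Section 6 along a fixed pattern, with $\mathrm{polylog}\,Z$ gates per term and balanced trees for sums. Its size is at most $Z$, and its depth is $\mathrm{polylog}\,Z$. □
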